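# Layered Coding for Joint Message and State Communication Under Arbitrarily Varying Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender conveys a message and a lossy version of an i.i.d. channel state over a finite channel attacked by an unconstrained jammer. The state is nonconstant, hidden from the jammer, and seen by the encoder strictly causally or noncausally. Chen and Boche gave lower bounds on the capacity–distortion function of deterministic codes in this model. We show that the maximal and average error criteria give the same function. It is zero if the channel is symmetrizable in the input–state pair. Otherwise it equals the function for i.i.d. jamming of unknown law with shared randomness. For nonsymmetrizable channels with strictly causal observation, we prove a layered lower bound that is never below that of Chen and Boche and can exceed it by any amount. The bound is tight at vanishing distortion for every such channel. It also determines the whole function for a class of frequency-hopping channels with a separately jammed data link, where unboundedly many layers can be needed.

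## I. Introduction

In integrated sensing and communication, one transmission carries data and also informs the receiver about the environment. A basic model treats the environment as a channel state that the encoder observes and the receiver must estimate. Noncausal observation was studied in [2], [3]. Choudhuri, Kim and Mitra [4] found the capacity–distortion function for strictly causal observation.

Hostile interference is modeled by the arbitrarily varying channel (AVC) [5]. Under average error, the deterministic-code capacity of an unconstrained AVC is either zero or equal to the random-code capacity [6], and it is zero exactly for symmetrizable channels [7], [8]. Under maximal error it can be smaller, although private randomness at the encoder closes the gap [6]. See [9] for a related result with encoder side information.

Chen and Boche [1] combined the two models. Their main bound [1, Theorem 2], for strictly causal observation and average error, is

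$$
C_{\rm a,s}(D)\ge \max\Big[\min_q I_q(X;Y)+\min_q I_q(U;Y|X)-I(U;S|X)\Big]. \tag{1}
$$

Here $q$ is the law of the jamming symbol, and the description $U$ must meet the distortion target for every $q$. Two nonsymmetrizability conditions are assumed. For maximal error they give smaller bounds, in which the jamming symbol may depend on the codeword symbol.

The source coding part of the problem is Wyner–Ziv coding with uncertain side information. Watanabe and Kuzuoka [10] and Budkuley, Dey and Prabhakaran [11] give upper and lower bounds for such problems, which meet under additional conditions. Heegard and Berger [12] solved the case of finitely many decoders with degraded side information. Watanabe [13] solved a two-decoder product case that is not degraded.

This paper improves (1) as follows, for a nonconstant state hidden from the jammer.

- One necessary condition replaces the two nonsymmetrizability assumptions, and the maximal error criterion costs nothing (Theorem 1).
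- The two minima become one, and the description is split into layers. Each refinement is paid for only against the jammers that make it necessary (Theorem 2).
- The new bound is exact at zero distortion (Theorem 3). For the hopping channels of Section III it gives the function at every distortion (Theorem 4).

Several tools are borrowed. Joint decoding of a channel word and a description is due to Tuncel [14], with a lossy version in [15]. Layered binning comes from [12]. Our interleaver rests on the martingale argument behind the local repetition lemma of Feige, Koren and Tennenholtz [16]. We also use Ahlswede's elimination technique [6], pairwise decoding in the spirit of [8], and the idea of channel enhancement [17].

Section II gives the model and the general results, Section III treats hopping channels, and Section IV concludes. The appendices contain the proofs.

## II. Models and Results

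All alphabets are finite, $\log$ is to base 2, and $[a]^+=\max\{a,0\}$. The set of distributions on $\mathcal J$ is $\mathcal P(\mathcal J)$. Bold letters denote sequences, and $\hat I$ is empirical mutual information. We write $f(D+)$ for a right limit.

### A. Channel Model

The channel $W(y|x,s,j)$ is memoryless, with input $x$, state $s$ and jamming symbol $j$. The states are i.i.d. with law $Q_S$. **Throughout, $|\mathcal S|\ge2$ and $Q_S$ has full support.** The jammer knows the code and chooses any $j^n$ without seeing the states. For $q\in\mathcal P(\mathcal J)$, a subscript $q$ means that $Y$ is produced by $W_q=\sum_jq(j)W(\cdot|\cdot,\cdot,j)$.

The distortion measure $d:\mathcal S\times\hat{\mathcal S}\to[0,d_{\max}]$ is averaged over the block. It is normalized so that $\min_{\hat s}d(s,\hat s)=0$ for each $s$.

**Definition 1.** A code of length $n$ has a message set $\mathcal M$, a decoder $g:\mathcal Y^n\to\mathcal M$, an estimator $h:\mathcal Y^n\to\hat{\mathcal S}^n$, and a deterministic encoder. The encoder is strictly causal ($o={\rm s}$) if $X_i=f_i(m,S^{i-1})$, and noncausal ($o={\rm n}$) if $X^n=f(m,S^n)$.

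### B. Error Criteria

**Definition 2.** A pair $(R,D)$ with $R>0$ is achievable if, for every $\epsilon>0$ and all large $n$, some code with $\log|\mathcal M|\ge n(R-\epsilon)$ has error probability at most $\epsilon$ and expected distortion at most $D+\epsilon$ for every $j^n$. Under the average criterion both quantities are averaged over a uniform message. Under the maximal criterion both bounds hold for each message. The suprema of achievable rates are $C_{{\rm a},o}(D)$ and $C_{{\rm m},o}(D)$, with value zero if no rate is achievable.

These functions are right-continuous by definition. In [1] the distortion constraint has no slack $\epsilon$. By time sharing, each function is concave on the interval where it is positive, so the slack can matter only at the left endpoint of that interval.

**Definition 3.** The compound function $C^*_o(D)$ is defined like $C_{{\rm a},o}(D)$, with three relaxations:

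- the code may be chosen by randomness shared between the encoder and the receiver;
- it need only work when $J^n$ is i.i.d. with law $q$, simultaneously for all $q$;
- for each $\epsilon$, one length $n\ge1/\epsilon$ suffices.

**Definition 4** ([1, Definition 4]). The channel is symmetrizable-$\mathcal X\times\mathcal S$ if some $T(j|x,s)$ satisfies

$$
\sum_jW(y|x,s,j)T(j|x',s')=\sum_jW(y|x',s',j)T(j|x,s)
$$

for all $x,s,x',s',y$. Below, "symmetrizable" applied to $W$ always has this meaning.

### C. Main Results: Equivalence of the Criteria

**Theorem 1.** *Let $o\in\{{\rm s},{\rm n}\}$ and $D\ge0$. If $W$ is symmetrizable, then $C_{{\rm m},o}(D)=C_{{\rm a},o}(D)=0$. Otherwise*

$$
C_{{\rm m},o}(D)=C_{{\rm a},o}(D)=C^*_o(D).
$$

Appendix B contains the proof. From now on $C_o(D)$ denotes the common value of $C_{{\rm m},o}(D)$ and $C_{{\rm a},o}(D)$.

The usual passage from compound channels to AVCs permutes time at random, which would destroy causality. We instead interleave copies of a code, in their natural order, at a random time scale. At most scales, neighboring stretches of $j^n$ have nearly the same type on average. Most copies therefore face a nearly i.i.d. jammer.

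**Remark 1.** Theorem 2 of [1] assumes that the averaged AVC $\sum_sQ_S(s)W(y|x,s,j)$ is nonsymmetrizable. This implies that $W$ is nonsymmetrizable, since if $T$ symmetrizes $W$, then $\sum_sQ_S(s)T(j|x,s)$ symmetrizes the averaged AVC.

Contrary to the discussion in [1], that assumption is not necessary for positive capacity. Take $Y=(X+J,S)$ with $X,J\in\{0,1\}$. The averaged AVC is symmetrizable, but $W$ is not, and Theorem 3 below gives $C_{\rm s}(0)=1/2$.

### D. Main Results: The Layered Bound

A *$K$-layer scheme* is a law $P_XQ_SP_{U^K|XS}$, where $U^k=(U_1,\dots,U_k)$. The output is drawn from $W_q(\cdot|X,S)$. Put

$$
\rho_k(q)=I_q(U_k;S|X,U^{k-1},Y),\qquad D_k(q)=\min_h\mathbb E_q\,d\big(S,h(X,U^k,Y)\big).
$$

Let $\mathcal F_k=\{q:D_k(q)>D\}$ be the set of jamming laws for which $k$ layers are not enough. Define

$$
R_{\rm lay}(D)=\sup\Big\{\min_q\big[I_q(X;Y)-\rho_1(q)\big]-\sum_{k=2}^K\ \sup_{q\in\mathcal F_{k-1}}\rho_k(q)\Big\}. \tag{2}
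$$

The outer supremum runs over all $K$ and all schemes with $\mathcal F_K=\emptyset$. An inner supremum over the empty set is zero.

**Theorem 2.** *If $W$ is nonsymmetrizable, then under either error criterion*

$$
C_{\rm s}(D)\ge R_{\rm lay}(D).
$$

*Moreover, for every $P_{UX|S}$ and $h$ with $\max_q\mathbb E_q\,d(S,h(U,Y))\le D$,*

$$
C_{\rm n}(D)\ge\min_qI_q(U;Y)-I(U;S). \tag{3}
$$

The proof is in Appendix C. The receiver always decodes the first layer, jointly with the channel word. It then estimates the channel $W_q$ and decodes only the further layers that it needs.

**Remark 2.** The Markov chain $U^K-(X,S)-Y$ gives

$$
\rho_k(q)=I(U_k;S|X,U^{k-1})-I_q(U_k;Y|X,U^{k-1}). \tag{4}
$$

Hence $K=1$ already yields $\min_q[I_q(X;Y)+I_q(U;Y|X)]-I(U;S|X)$, with no symmetrizability condition on $U$. This is at least the bound (1), and at least the maximal-error bound of [1, Corollary 4]. For $|\mathcal J|=1$ it is the formula of [4]. Likewise, (3) strengthens [1, Theorem 3]: the graph term disappears, and $J$ no longer depends on $U$.

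Now let $\mathcal U$ be the set of maps $\mathcal Y\to\hat{\mathcal S}$. Let $\mathcal P_0$ be the set of laws $P=P_XQ_SP_{U|XS}$ such that $d(s,u(y))=0$ whenever $P(x,s,u)W(y|x,s,j)>0$ for some $j$.

**Theorem 3.** *If $W$ is nonsymmetrizable, then for every distortion measure*

$$
C_{\rm s}(0)=\Big[\max_{P\in\mathcal P_0}\min_q\big(I_q(X;Y)-I_q(U;S|X,Y)\big)\Big]^+ .
$$

*For Hamming distortion,*

$$
C_{\rm s}(0)=\Big[\max_{P_X}\min_qI_q(X,S;Y)-H(S)\Big]^+,
$$

$$
C_{\rm n}(0)=\Big[\max_{P_{X|S}}\min_qI_q(X,S;Y)-H(S)\Big]^+ .
$$

The proof is in Appendix D. The last formula is the positive-rate counterpart of [1, Corollary 3].

**Example 1.** Let $X=(X_1,X_2)$, where $X_1$, $X_2$ and $S$ are $r$-bit strings and $S$ is uniform. Use Hamming distortion. Let $Y=(0,X_1,X_2)$ if $j=0$, and $Y=(1,X_1,S)$ if $j=1$. We always have $I_q(X,S;Y)\le2r$, with equality for uniform $X$. Hence $C_{\rm s}(0)=r$.

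In (1), the choice $j=1$ makes the first term at most $r$. The choice $j=0$ makes the second term zero, and at $D=0$ it forces $I(U;S|X)=r$. So (1) gives no positive rate, while the capacity is $r$.

**Example 2.** The binary channel of [1, Example 4] is offered there as a case where lossless transmission has smaller capacity under maximal error. Its maximal-error expression [1, Corollary 6] is at most $[1-h_b(0.2)-h_b(0.1)]^+=0$, where $h_b$ is the binary entropy. For the encoders of Definition 1, however, Theorem 3 with uniform $X$ gives

$$
C_{\rm m,s}(0)=C_{\rm a,s}(0)\ge1-2h_b(0.1)>0.06 .
$$

Once the encoder has seen some states, a jammer who knows the message need no longer know the input. By Theorem 1, the separation announced in [1] does not occur for these encoders when the state is nonconstant.

## III. Frequency-Hopping Case

We now consider a data link together with a sensor that hops at random among several bands.

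**Definition 5.** The channel is a *hopping channel* if $\mathcal J=\mathcal J'\times\mathcal J''$, $Y=(Z,V)$,

$$
W(z,v|x,s,j',j'')=N(z|x,j')\,G(v|s,j''),
$$

and there is a function $B=\beta(S)$, the band, with two properties.

1. $B$ can be read from $V$.
2. On each set $\beta^{-1}(b)$, the channels $G_p=\sum_{j''}p(j'')G(\cdot|\cdot,j'')$, for $p\in\mathcal P(\mathcal J'')$, are totally ordered by stochastic degradation.

The second property holds, for instance, if each band is an erasure channel whose erasure probability depends on $j''$. Different bands may be ordered differently, so there need not be a worst jammer.

Let $C_0=\max_{P_X}\min_{q'\in\mathcal P(\mathcal J')}I_{q'}(X;Z)$. For a test channel $P_{U^K|S}$ put

$$
\tilde\rho_k(p)=I_p(U_k;S|U^{k-1},V),\qquad \tilde D_k(p)=\min_h\mathbb E_p\,d\big(S,h(U^k,V)\big).
$$

Let $\tilde{\mathcal F}_0=\mathcal P(\mathcal J'')$ and $\tilde{\mathcal F}_k=\{p:\tilde D_k(p)>D\}$ for $k\ge1$. Define

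$$
\Lambda(D)=\inf\ \sum_{k=1}^K\ \sup_{p\in\tilde{\mathcal F}_{k-1}}\tilde\rho_k(p), \tag{5}
$$

where the infimum is over all $K$ and all test channels with $\tilde{\mathcal F}_K=\emptyset$.

**Theorem 4.** *For a nonsymmetrizable hopping channel, every $D\ge0$ and either error criterion,*

$$
C_{\rm s}(D)=C_{\rm n}(D)=[R_{\rm lay}(D+)]^+=[C_0-\Lambda(D+)]^+ .
$$

The proof is in Appendix E. The converse tests a code against an arbitrary finite sequence of jamming laws, which it enhances band by band into a degraded sequence. A minimax argument then produces one layered scheme that serves all jamming laws.

**Example 3.** Let $Z=X\in\{0,1\}$ and $S=(B,A)$. Here $\Pr\{B=1\}=1/4$, $\Pr\{B=2\}=3/4$, and $A$ is an independent uniform bit. The output $V$ shows $B$, and shows $A$ unless it is erased.

- If $j''=1$, band 1 is erased and band 2 is clear.
- If $j''=2$, band 2 is erased and band 1 is erased with probability $1/2$.

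The receiver may guess $A$ or abstain. The loss $d_0$ is $0$ for a correct guess, $1$ for abstaining and $3$ for a wrong guess. The distortion is $3d_0$ in band 1 and $d_0$ in band 2.

Put $a=\log\frac{1+\sqrt5}2$ and $D=\frac38(3-t)$, with $0<t\le0.4$. Appendix F shows that

$$
C_{\rm s}(D)=C_{\rm n}(D)=1-\frac a8(1+t)\ln(1+t). \tag{6}
$$

It also shows that restricting (2) to any fixed number of layers gives strictly less. One layer, and hence (1), gives at most $1-3at/16$. As $t\to0$, one layer therefore spends at least $3/2$ times the necessary rate on sensing.

## IV. Conclusion

When a nonconstant state is hidden from the jammer, the two error criteria coincide. For nonsymmetrizable channels, arbitrary jamming is no worse than i.i.d. jamming of unknown law. This permits joint decoding and layering, and Examples 1 and 3 show that each strictly improves on (1).

The layered bound is exact at zero distortion and for hopping channels. We do not claim that it is exact for general channels at positive distortion. A single-letter formula for that case remains open.

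## Appendix A: Standard Tools

**Types.** Suppose $\mathbf v$ is drawn from $\prod_iP(v_i|t_i)$ and is conditionally independent of $\mathbf y$ given $\mathbf t$. Then

$$
\mathbb E\,2^{n\hat I(\mathbf v;\mathbf y|\mathbf t)}\le(n+1)^{|\mathcal T||\mathcal V||\mathcal Y|}. \tag{7}
$$

Indeed, a conditional type class has at most $2^{n\hat H(\mathbf v|\mathbf t,\mathbf y)}$ members, each of probability at most $2^{-n\hat H(\mathbf v|\mathbf t)}$.

**Covering** [18, Lemma 3.3]. Fix $P_{TSU}$, a rate $R>I(U;S|T)$ and sufficiently small $\eta>\eta'>0$. Suppose $(\mathbf t,\mathbf s)$ is $\eta'$-typical with probability tending to one. Given $(\mathbf t,\mathbf s)$, draw $2^{nR}$ independent words from $\prod_iP(u_i|t_i)$. Then, with probability tending to one, some word is jointly $\eta$-typical with $(\mathbf t,\mathbf s)$.

**Minimax** [19]. Let $\Gamma(u,\mu)$ be continuous and concave in $\mu$ on a compact convex set. Suppose that for all $u_0,u_1$ and $\alpha\in[0,1]$, some $u$ satisfies $\Gamma(u,\cdot)\le\alpha\Gamma(u_0,\cdot)+(1-\alpha)\Gamma(u_1,\cdot)$. Then $\inf_u\max_\mu\Gamma=\max_\mu\inf_u\Gamma$.

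**Hoeffding's inequality.** The mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by $\epsilon$ with probability at most $e^{-2n\epsilon^2}$.

## Appendix B: Proof of Theorem 1

Suppose $T$ symmetrizes $W$. We use the attack of [7]. The jammer runs the encoder on a message $m'$ and a private copy of the state sequence, and passes the resulting input–state pairs through $T$. When $m$ is sent, the output law is symmetric in $(m,m')$. For $m\ne m'$, the two corresponding error probabilities therefore sum to at least one. Averaging over $m$ and $m'$ shows that some $j^n$ causes average error at least $1/4$ whenever $|\mathcal M|\ge2$.

Now let $W$ be nonsymmetrizable. Clearly $C_{{\rm m},o}\le C_{{\rm a},o}\le C_o^*$. Let $(R,D)$, with $R>0$, be achievable in the sense of Definition 3. We show that it is achievable under the maximal criterion. All codes below have observation pattern $o$.

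### A. From i.i.d. to Arbitrary Jamming

**Lemma 1.** *For every small $\epsilon>0$ there is $c>0$ with the following property. For all large $n$, some code with shared randomness has rate at least $(1-6\epsilon)(R-\epsilon)-2\epsilon$ and, for every message and every $j^n$, error at most $2^{-cn}$ and expected distortion at most $D+3\epsilon$.*

*Proof.* Take a code from Definition 3, of length $k\ge1/\epsilon$ and with $M_0$ messages. Add a shared uniform shift modulo $M_0$ to its message. Its error and distortion then do not depend on the message.

Consider a *frame* of $k^L$ channel uses, and draw a shared $\ell$ uniformly from $\{1,\dots,L\}$. Cut the frame into windows of length $k^{L-\ell+1}$. Cut each window into $k$ consecutive segments of length $k^{L-\ell}$.

In each window run $k^{L-\ell}$ copies of the code, with independent randomness. Send symbol $t$ of copy $r$ at position $r+\sigma_t \pmod{k^{L-\ell}}$ of segment $t$. The shifts $\sigma_t$ are shared, independent and uniform. The symbols of each copy keep their order, so strict causality is preserved.

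Fix the jamming sequence and $\ell$. A given copy sees i.i.d. states and independent jamming symbols, whose laws are the types $p_1,\dots,p_k$ of the segments. Let $p$ be the type of the window. The total variation distance between this jamming law and the i.i.d. law $p^{\otimes k}$ is at most $\sum_t\|p_t-p\|_1$.

Pick a uniform position in the frame. Let $p^{(\ell)}$ be the type of the aligned interval of length $k^{L-\ell}$ containing it. Then $p^{(0)},\dots,p^{(L)}$ is a martingale of probability vectors, so

$$
\sum_{\ell=1}^L\mathbb E\|p^{(\ell)}-p^{(\ell-1)}\|_2^2\le1 .
$$

By Cauchy–Schwarz, the average of $\sum_t\|p_t-p\|_1$ over $\ell$ and over the copies is at most $k\sqrt{|\mathcal J|/L}$. Fix $L$ large. Then, for every jamming sequence, the expected fraction of wrongly decoded copies is at most $2\epsilon$. The expected distortion is at most $D+2\epsilon$.

Use $\lfloor n/k^L\rfloor$ independent frames. Each holds $k^{L-1}$ copies; let $n'$ be the total number. A greedy choice gives an outer code of length $n'$ over $M_0$ symbols, with minimum distance above $6\epsilon n'$ and at least $M_0^{(1-6\epsilon)n'}2^{-n'}$ words. This gives the stated rate.

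By Hoeffding's inequality over the frames, the fraction of wrong copies exceeds $3\epsilon$ with exponentially small probability. Otherwise the outer code corrects all errors. Each copy uses its own state estimator, and the unused positions add $o(1)$ to the distortion. ∎

### B. Sending One Bit

**Lemma 2.** *Some code with two messages and only private encoder randomness has error at most $1/4$ for both messages and every jamming sequence.*

*Proof.* Write $A=(X,S)$ and $P(a)=Q_S(s)/|\mathcal X|>0$. For each pair $(a'',j)$ consider the array

$$
(a,a',y)\mapsto P(a)W(y|a,j)\mathbf 1\{a'=a''\}-P(a')W(y|a',j)\mathbf 1\{a=a''\}.
$$

Suppose a convex combination of these arrays, with weights $\pi(a'',j)$, vanishes. Summing over $a$ and $y$ gives $\sum_j\pi(a',j)=P(a')$. Then $T(j|a)=\pi(a,j)/P(a)$ symmetrizes $W$, a contradiction.

Hence the point $\phi$ of the convex hull nearest to the origin is nonzero. It is antisymmetric in $(a,a')$, and

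$$
\sum_{a,y}P(a)W(y|a,j)\phi(a,a',y)\ge\tfrac12\|\phi\|_2^2>0\quad\text{for all }a',j. \tag{8}
$$

*First phase.* The encoder sends $t$ independent uniform inputs and so learns a sequence $\mathbf A\sim P^{\otimes t}$. Say that $\mathbf a$ *beats* $\mathbf a'$ if $\sum_{i\le t}\phi(a_i,a_i',Y_i)>0$. Two sequences cannot beat each other, and no sequence beats itself. By (8) and Hoeffding's inequality, $\mathbf A$ fails to beat a fixed $\mathbf a'$ with probability at most $2^{-c't}$. Here $c'>0$ does not depend on $\mathbf a'$ or on the jamming sequence.

*Second phase.* Take a positive-rate code of length $\nu$ from Lemma 1. Decrease $c$ so that the code has at least $2^{c\nu}$ messages. Let $\Omega=\{0,1\}\times(\mathcal X\times\mathcal S)^t$. For each $\omega\in\Omega$, independently draw a realization of this code and a uniform message $m_\omega$. These will be fixed and public.

To signal $\omega$, the encoder sends $m_\omega$ with the code of $\omega$. The receiver *lists* each $\omega'$ whose own decoder returns $m_{\omega'}$.

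Fix $j^\nu$ and suppose $\omega$ is signaled. Let $e(\omega,\omega)$ be the probability that $\omega$ is not listed. For $\omega'\neq\omega$, let $e(\omega,\omega')$ be the probability that $\omega'$ is listed. Each of these has mean at most $2^{-c\nu}$ over the draw. Call a pair, possibly with equal entries, *bad* if $e>2^{-c\nu/2}$. A pair is bad with probability at most $2^{-c\nu/2}$, and pairs with no common element are independent.

Fix an integer $r>2c^{-1}\log|\mathcal J|$; it does not depend on $t$. The probability that some $j^\nu$ has $r$ disjoint bad pairs is at most

$$
|\mathcal J|^\nu|\Omega|^{2r}2^{-rc\nu/2},
$$

which is below one for large $\nu$. Fix a draw for which this does not happen. For each $j^\nu$, a maximal disjoint family of bad pairs gives a set $\mathcal C(j^\nu)$ of at most $2r$ elements that meets every bad pair.

*Decoding.* The encoder signals $\omega=(\text{bit},\mathbf A)$. The receiver outputs the bit of the listed element whose sequence beats those of all other listed elements. There is at most one such element.

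Except with probability $2r2^{-c't}$, the sequence $\mathbf A$ beats every sequence occurring in $\mathcal C(j^\nu)$. In particular $\omega\notin\mathcal C(j^\nu)$. Then, except with probability $|\Omega|2^{-c\nu/2}$, the list contains $\omega$ and its other elements lie in $\mathcal C(j^\nu)$. In that case the output is correct. Choose $t$ large, and then $\nu$ large. ∎

### C. Removing the Randomness

Every value of $S^\tau$ has probability at most $\xi^\tau$, where $\xi=\max_sQ_S(s)<1$. Grouping these values greedily simulates any law on $m$ points to within total variation $m\xi^\tau$. A fixed number of initial states can therefore replace the private randomness in Lemma 2. This gives a deterministic one-bit code with error at most $1/3$.

Following [6], draw $n^2$ independent realizations of the code of Lemma 1. Apply Hoeffding's inequality and a union bound over the exponentially many pairs of a message and a jamming sequence. For some draw, every such pair has error at most $\epsilon$ and distortion at most $D+4\epsilon$, on average over the $n^2$ codes.

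The encoder uses $\lceil\sqrt n\rceil$ initial states to generate a code index whose law is within $o(1)$ of uniform. It sends each bit of the index $\lceil\sqrt n\rceil$ times with the one-bit code. Given the index and the jamming sequence, these transmissions are independent. Majority decoding thus recovers the index with probability $1-o(1)$. The encoder then uses the indexed code on fresh states.

The whole code is deterministic. Its prefix, including any padding needed to reach a prescribed length, occupies $o(n)$ positions. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

By Theorem 1 we may use shared randomness and assume i.i.d. jamming with an unknown law $q$.

### A. Strictly Causal Observation

Fix a scheme with $\mathcal F_K=\emptyset$ and positive value in (2). For small $\delta>0$ put

$$
R_k=I(U_k;S|X,U^{k-1})+\delta,\qquad r_k=\sup_{q\in\mathcal F_{k-1}}\rho_k(q)+3\delta\quad(k\ge2),
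$$

$$
R'=\min_q[I_q(X;Y)-\rho_1(q)]-3\delta,\qquad R=R'-\sum_{k\ge2}r_k-\delta>0 .
$$

*Codebook generation.* Use $L+1$ blocks of length $n$, with independent codebooks. In each block draw words $\mathbf x(w,l)$ i.i.d. from $P_X$, for $w\le2^{nR'}$ and $l\le2^{nR_1}$. For each $k$ and each value of $(\mathbf x,\mathbf u^{k-1})$, draw $2^{nR_k}$ words $\mathbf u_k(\cdot)$ memorylessly from $P_{U_k|XU^{k-1}}$. For $k\ge2$, give each index an independent uniform bin label of $nr_k$ bits.

*Encoding.* Block 1 uses a fixed pair $(w,l)$. After block $b$, the encoder successively chooses indices $l_1,\dots,l_K$ that make $(\mathbf x,\mathbf s,\mathbf u^k)$ typical for each $k$. In block $b+1$ it sends $\mathbf x(w,l_1)$. The index $w$ contains $nR$ new message bits, the bin labels of $l_2,\dots,l_K$, and the first $\lceil\sqrt n\rceil$ states of block $b$.

In each block the transmitted word is i.i.d. and independent of that block's states. Fix $\eta>0$ and take the typicality parameters small and increasing in $k$. By covering and Chebyshev's inequality, the type of $(\mathbf x,\mathbf s,\mathbf u^K,\mathbf y)$ is within $\eta$ of its law under $q$. This holds with probability tending to one, uniformly in $q$. Choose $\eta$ so that a change of law by $2\eta$ changes all relevant informations and expected distortions by at most $\delta/2$.

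*Decoding the first layer.* Knowing the word $\mathbf x_b$ sent in block $b$, the receiver looks for the unique $(w,l)$ with

$$
\hat I\big(\mathbf x(w,l);\mathbf y_{b+1}\big)+\hat I\big(\mathbf u_1(l);\mathbf y_b|\mathbf x_b\big)\ge R'+R_1+\delta . \tag{9}
$$

By (4), $I_q(X;Y)+I_q(U_1;Y|X)\ge R'+R_1+2\delta$. So the true pair passes with probability tending to one.

Fix $(w,l)$. Condition on the message and on everything up to block $b$, including its codebooks. If $(w,l)$ is not sent, then $\mathbf x(w,l)$ is independent of $\mathbf y_{b+1}$, so (7) applies to the first term of (9). Without this conditioning, $\mathbf u_1(l)$ is independent of $\mathbf y_b$ given $\mathbf x_b$, so (7) then applies to the second term.

By Markov's inequality, the probability that $(w,l)$ is not sent but passes is at most $2^{-n(R'+R_1+\delta-o(1))}$. The sum over all pairs tends to zero. The receiver thus obtains $w$, the word $\mathbf x_{b+1}$, and the first layer of block $b$.

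*Decoding the refinements.* The receiver now has $\lceil\sqrt n\rceil$ i.i.d. samples of $(X,S,Y)$. It picks $\hat q$ whose law of $(X,S,Y)$ is nearest to their empirical law. The kernel $P_{U^K|XS}$ is fixed. Hence the laws of $(X,S,U^K,Y)$ under $q$ and $\hat q$ are within $\eta$ with probability tending to one, uniformly in $q$.

Let $\kappa$ be the least $k$ with $D_k(\hat q)\le D$. For $k=2,\dots,\kappa$, the receiver looks in the announced bin for the unique $l$ with

$$
\hat I\big(\mathbf u_k(l);\mathbf y_b|\mathbf x_b,\mathbf u^{k-1}\big)\ge R_k-r_k+\delta .
$$

For these $k$ we have $\hat q\in\mathcal F_{k-1}$. By (4), $I_{\hat q}(U_k;Y|X,U^{k-1})\ge R_k-r_k+2\delta$, so the true index passes.

Given the true $(\mathbf x_b,\mathbf u^{k-1})$, each fixed word of layer $k$ is independent of $\mathbf y_b$. The bin labels are independent of the words, the chosen index and $\mathbf y_b$. By (7), some wrong index in the bin passes with probability at most

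$$
2^{nR_k}\,2^{-nr_k}\,2^{-n(R_k-r_k+\delta-o(1))}\to0 .
$$

This error event does not involve $\hat q$.

*Reconstruction.* The receiver applies, letter by letter, the estimator that attains $D_\kappa(\hat q)$. In blocks $1,\dots,L$ the expected distortion is at most $D+\delta+o(1)$. Let $n\to\infty$, then $L\to\infty$ and $\delta\to0$. This proves $C_{\rm s}(D)\ge R_{\rm lay}(D)$.

### B. Noncausal Observation

We use Gel'fand–Pinsker coding [18, Section 7.6]. Let $I^*=\min_qI_q(U;Y)$ and $R=I^*-I(U;S)-3\delta$. Draw $2^{n(I(U;S)+\delta)}$ words per message, i.i.d. from $P_U$. The encoder takes the first word of its message that is typical with $\mathbf s$, and draws $\mathbf x$ through $P_{X|US}$. The receiver looks for the unique word with $\hat I(\mathbf u;\mathbf y)\ge I^*-\delta$, and applies $h$.

As above, the true word passes and gives distortion at most $D+\delta$, with probability tending to one uniformly in $q$. If encoding succeeds, deleting an unselected word leaves the transmission unchanged. The output of the reduced codebook is independent of the deleted word. So (7) bounds the probability that a given word is unselected but passes by $2^{-n(I^*-\delta-o(1))}$. There are $2^{n(I^*-2\delta)}$ words, and (3) follows. ∎

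## Appendix D: Proof of Theorem 3

For strictly causal observation, achievability is Theorem 2 with $K=1$. For the converse, let $P=P_XQ_SP_{U|XS}$ and write

$$
\begin{aligned}
F(P,q)&=I_q(X;Y)-I_q(U;S|X,Y)\\
&=I_q(X,U;Y)-I(U;S|X)\\
&=I_q(X,S;Y)-H(S)+H_q(S|X,U,Y).
\end{aligned}
$$

The second form is convex in $q$, and the third is concave in $P$.

We adapt the converse of [4]. Run a code with a uniform message against i.i.d. jamming with a full-support law $q$. Let $U_i$ be the map $y\mapsto h_i(Y^{i-1},y,Y_{i+1}^n)$. Then $X_i$ is independent of $S_i$. Given $(X_i,S_i,U_i)$, the output $Y_i$ has law $W_q(\cdot|X_i,S_i)$. By Fano's inequality,

$$
\begin{aligned}
\log|\mathcal M|+nH(S)&=I(M,S^n;Y^n)+H(M|Y^n)+\sum_iH(S_i|M,S^{i-1},Y^n)\\
&\le\sum_i\big[I(X_i,S_i;Y_i)+H(S_i|X_i,U_i,Y_i)\big]+1+\epsilon\log|\mathcal M| .
\end{aligned}
$$

Let $\bar P$ be the time average of the laws of $(X_i,S_i,U_i)$. Concavity gives $(1-\epsilon)(R-\epsilon)-1/n\le F(\bar P,q)$. Also $\mathbb E\,d(S,U(Y))\le\epsilon$ under $(\bar P,q)$.

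Let $n\to\infty$ and $\epsilon\to0$. Since $q$ has full support, every limit point of $\bar P$ lies in $\mathcal P_0$. Thus $R\le\max_{P\in\mathcal P_0}F(P,q)$ for every full-support $q$.

The set $\mathcal P_0$ is compact and convex. Apply the minimax theorem with $q$ restricted to $\{q:\min_jq(j)\ge\eta\}$, and let $\eta\to0$ using the uniform continuity of $F$. This proves the first formula.

For Hamming distortion, $H_q(S|X,U,Y)=0$ on $\mathcal P_0$. Taking $U$ to be the constant map with value $S$ is allowed for every $P_X$. The second formula follows.

For noncausal observation, take $U=(X,S)$ in (3). Conversely, Fano's inequality gives $H(S^n|Y^n)\le n(h_b(\epsilon)+\epsilon\log|\mathcal S|)$. The expansion above then yields $R+H(S)\le\max_{P_{X|S}}I_q(X,S;Y)$ for every $q$. The minimax theorem gives the third formula. ∎

## Appendix E: Proof of Theorem 4

### A. Achievability

Take $P_X$ attaining $C_0$, and generate $U^K$ from $S$ alone. Let $q$ have marginal $p$ on $\mathcal J''$. Then $I_q(X;Y)\ge C_0$ and $D_k(q)\le\tilde D_k(p)$. By (4), also $\rho_k(q)\le\tilde\rho_k(p)$. Hence $R_{\rm lay}\ge C_0-\Lambda$. Theorem 2 and right-continuity give

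$$
C_{\rm n}(D)\ge C_{\rm s}(D)\ge[R_{\rm lay}(D+)]^+\ge[C_0-\Lambda(D+)]^+ .
$$

### B. Converse

Let $(R,D)$ be achievable with noncausal observation. By the minimax theorem, some $q'$ satisfies $\max_{P_X}I_{q'}(X;Z)=C_0$. Jam i.i.d. with law $q'\times p$, and put $T=(M,Z^n)$. The law of $(T,S^n)$ does not depend on $p$, and $T-S^n-V^n$ is a Markov chain. Since $M$ is independent of $(S^n,V^n)$,

$$
I(M;Z^n,V^n)+I(T;S^n|V^n)=I(M,S^n;Z^n|V^n)\le I(X^n;Z^n)\le nC_0 .
$$

Fix $\rho>C_0-R$ and $D'>D$. By Fano's inequality, a sufficiently good code has both of the following properties for every $p$:

$$
I_p(T;S^n|V^n)\le n\rho,\qquad (T,V^n)\text{ yields expected distortion at most }D'. \tag{10}
$$

**Lemma 3.** *For every $K$ and all $p_1,\dots,p_K$, some test channel satisfies $\sum_k\tilde\rho_k(p_k)\le\rho$ and $\tilde D_k(p_k)\le D'$ for all $k$.*

*Proof.* For each band $b$ we track the best channel so far. Put $\pi_b(1)=1$. For $l\ge2$, put $\pi_b(l)=l$ if, on band $b$, the channel $G_{p_{\pi_b(l-1)}}$ is a degraded version of $G_{p_l}$. Otherwise put $\pi_b(l)=\pi_b(l-1)$. The function $\pi_b$ is nondecreasing, and $\pi_b(l)\le l$.

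Let $E_l$ be the channel that acts on band $b$ as $G_{p_{\pi_b(l)}}$. The output reveals the band, so degrading maps for different bands can be combined. Hence $E_1=G_{p_1}$, and both $E_{l-1}$ and $G_{p_l}$ are degraded versions of $E_l$.

Generate outputs $\mathbf V_l$ of $E_l$ memorylessly, so that $T-S^n-\mathbf V_K-\dots-\mathbf V_1$ is a Markov chain. Put $\mathbf V_{K+1}=S^n$. A superscript $-i$ denotes deletion of coordinate $i$. By (10),

$$
n\rho\ge I(T;S^n|\mathbf V_1)=\sum_{l=1}^KI(T;\mathbf V_{l+1}|\mathbf V_l)\ge\sum_{l=1}^K\sum_{i=1}^nI(T,\mathbf V_l^{-i};V_{l+1,i}|V_{l,i}).
$$

The last step holds because $H(\mathbf V_{l+1}|\mathbf V_l)$ is additive over coordinates, while $H(\mathbf V_{l+1}|T,\mathbf V_l)\le\sum_iH(V_{l+1,i}|T,\mathbf V_l)$.

Let $\iota$ be an independent uniform time index, and write $S=S_\iota$ and $V_l=V_{l,\iota}$. Put

$$
T_l=(\iota,T,\mathbf V_1^{-\iota},\dots,\mathbf V_l^{-\iota}),
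$$

with $T_0$ constant. Including the more degraded sequences does not change the informations above. Moreover, $T_l$ determines $T_{l-1}$, and $T_K-S-V_K-\dots-V_1$ is a Markov chain. Therefore

$$
\rho\ge\sum_l\big[I(T_l;S|V_l)-I(T_l;S|V_{l+1})\big]=\sum_lI(T_l;S|T_{l-1},V_l). \tag{11}
$$

We now return to the original channels. Let $\sigma_b(k)=\max\{l:\pi_b(l)\le k\}$, with $\sigma_b(0)=0$, and define

$$
U_k=(B,T_{\sigma_B(k)}).
$$

Since $V$ reveals $B$, the chain rule gives

$$
\tilde\rho_k(p_k)=\sum_b\Pr\{B=b\}\sum_{l:\,\pi_b(l)=k}I_{p_k}(T_l;S|T_{l-1},V,B=b).
$$

When $\pi_b(l)=k$, the channels $G_{p_k}$ and $E_l$ agree on band $b$. Summing over $k$ thus gives exactly the right side of (11).

Finally, $\sigma_b(k)\ge k$, so $U_k$ determines $T_k$. By degrading $\mathbf V_k^{-\iota}$ one can simulate outputs of $G_{p_k}$ at all times other than $\iota$. Insert $V$ at time $\iota$ and apply the code's estimator for that time. By (10), the expected distortion is at most $D'$. Randomization does not improve an estimator, so $\tilde D_k(p_k)\le D'$. ∎

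**Lemma 4.** *For every $\delta>0$, $\Lambda(D'+\delta)\le\rho+\delta$.*

*Proof.* Put $\tau=(\rho+\delta)/\delta$ and $\lambda=\tau/K$, with $K$ chosen below. For a test channel with $K$ layers let

$$
g_k(p)=\tilde\rho_k(p)+\lambda\big(\tilde D_k(p)-D'\big).
$$

The function $\tilde\rho_k(p)=I(U_k;S|U^{k-1})-I_p(U_k;V|U^{k-1})$ is concave in $p$. The function $\tilde D_k$ is a minimum of linear functions. So $g_k$ is continuous and concave.

For subprobability vectors $\mu_k=\alpha_kp_k$ with $0\le\alpha_k\le1$, put $\Gamma=\sum_k\alpha_kg_k(p_k)$. As a sum of perspective functions, $\Gamma$ is continuous and concave in $(\mu_1,\dots,\mu_K)$. Time sharing between two test channels, with the switch included in $U_1$, averages their functions $\Gamma$.

By Lemma 3, for each $(\mu_k)$ some test channel has $\Gamma\le\rho$. The minimax theorem therefore gives a single test channel with

$$
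\sum_{k=1}^Km_k\le\rho+\delta/2,\qquad m_k=\max_p[g_k(p)]^+ .
$$

For all $k$ and $p$ we have $m_k\ge\lambda(\tilde D_K(p)-D')$. Summing over $k$ gives $\tilde D_K(p)\le D'+\delta$. So this test channel is admissible in (5) at distortion $D'+\delta$.

It remains to bound its cost. For every $p$, $\tilde\rho_1(p)\le m_1+\lambda D'$. If $k\ge2$ and $p\in\tilde{\mathcal F}_{k-1}$, then $D'<\tilde D_{k-1}(p)$, and so

$$
\tilde\rho_k(p)\le m_k+\lambda\Delta_k(p),\qquad \Delta_k=\tilde D_{k-1}-\tilde D_k\ge0 .
$$

Each $\Delta_k$ is $2d_{\max}$-Lipschitz in the $\ell_1$ norm, and $\sum_{k\ge2}\Delta_k(p)\le d_{\max}$. Take an $\eta$-net of $\mathcal P(\mathcal J'')$ with $N_\eta$ points. Bounding each maximum over the net by a sum gives

$$
\sum_{k\ge2}\max_p\Delta_k(p)\le d_{\max}(N_\eta+2K\eta).
$$

The cost in (5) is thus at most

$$
\rho+\frac\delta2+\frac\tau K\big(D'+d_{\max}N_\eta\big)+2\tau\eta\,d_{\max}.
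$$

Choose $\eta$ small and then $K$ large. ∎

Letting $\delta\downarrow0$, $D'\downarrow D$ and $\rho\downarrow C_0-R$ gives $R\le C_0-\Lambda(D+)$. This proves Theorem 4. ∎

## Appendix F: Computation for Example 3

Let $z=2^{-a}$, so that $1+z^3=2z$. For a description $U$ of the uniform bit $A$, define its *gain* as $g=1-\min_h\mathbb E\,d_0(A,h(U))\ge0$. For each reproduction $\hat s$, the function $\frac12z^{d_0(\cdot,\hat s)-1}$ is a probability distribution. Comparing it with the posterior of $A$ gives

$$
I(U;A)\ge ag. \tag{12}
$$

Equality holds if $U$ shows $A$ through a binary symmetric channel of crossover $z^2/2$ on an independent event, and is blank otherwise. Nested events give nested descriptions with any gains up to $1-3z^2/2>0.42$.

Write $\theta=p(2)$ and $\theta_0=1-t$. For a test channel, let $g_{b,k}$ be the gain of $U^k$ on band $b$. Put $i_{b,k}=I(U^k;A|B=b)/a$, so that $i_{b,k}\ge g_{b,k}$ by (12). Then

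$$
\tilde\rho_k(\theta)=a\Big[\frac{2-\theta}8(i_{1,k}-i_{1,k-1})+\frac{3\theta}4(i_{2,k}-i_{2,k-1})\Big],
$$

$$
\tilde D_k(\theta)\le D\iff(2-\theta)g_{1,k}+2\theta g_{2,k}\ge\theta-\theta_0. \tag{13}
$$

Discard all layers after the first one with $\tilde{\mathcal F}_k=\emptyset$. Condition (13) is affine in $\theta$ and holds for $\theta\le\theta_0$. Thus $\tilde{\mathcal F}_k=(\theta_k,1]$ for $k\ge1$, with $\theta_0\le\theta_1\le\dots\le\theta_K=1$.

Put $\gamma(\theta)=(\theta-\theta_0)/(2-\theta)$. By (13), $i_{1,k}\ge\gamma(\theta_k)-2i_{2,K}$. Layer $k$ costs at least $\tilde\rho_k(\theta_{k-1})$. Summation by parts shows that the total cost is at least

$$
\frac a8\sum_{k=1}^K(2-\theta_{k-1})\big(\gamma(\theta_k)-\gamma(\theta_{k-1})\big)+a\,i_{2,K}\Big[\frac{3(1-t)}4-\frac{1+t}4\Big].
$$

The last term is nonnegative. For any partition, the first term is attained by a constant first layer followed by nested descriptions of band 1 with gains $\gamma(\theta_k)\le t$. The sum is an upper Stieltjes sum, so

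$$
\Lambda(D)=\frac a8\int_{\theta_0}^1(2-\theta)\,d\gamma(\theta)=\frac a8(1+t)\ln(1+t).
$$

This is continuous in $t$, and $C_0=1$. Theorem 4 gives (6).

In any scheme for (2), $I_q(X;Y)=H(X)\le1$, and $X$ can be absorbed into $U_1$. Its value is therefore at most one minus the cost of a test channel with the same number of layers. For fixed $K$, the Stieltjes sum is continuous on a compact set of partitions and always exceeds the integral. Hence no fixed number of layers attains (6).

For $K=1$, condition (13) at $\theta=1$ gives $i_{1,1}+2i_{2,1}\ge t$. The cost is then at least

$$
\tfrac12\big[\tilde\rho_1(0)+\tilde\rho_1(1)\big]=\tfrac{3a}{16}(i_{1,1}+2i_{2,1})\ge\tfrac{3at}{16}.
$$

This proves the one-layer bound. ∎
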